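# A tight tradeoff between entanglement, communication and copy complexity for state tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Li and Liu showed that measuring $t$ copies of a $d$-dimensional state at a time speeds up tomography by a factor of about $\sqrt t$, and this is now known to be optimal for every $t\le d^2$. These results place no limit on the amount of data that a measurement reports. We determine how much of the speedup survives under such a limit.

Suppose that each of $m$ nodes holds $t$ copies and may communicate $b$ bits. We find, up to constant factors, the number of nodes needed to learn the state to trace norm error $\epsilon$. The characterization holds when $\epsilon$ is below an absolute constant, $b\ge C\log(dt)$ and $t\le d^2/(\epsilon^2\log(d/\epsilon))$. For $t\le d^2$, and suppressing logarithms, it reads
$$m\approx \frac{d^3}{\epsilon^2\,\min\{bt/d+b^2,\ b\sqrt t,\ t^{3/2}\}}.$$
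The lower bound allows arbitrary classical interaction. In one regime the information in a message grows *quadratically* with its length. We attain this by distilling, from $t$ copies of an arbitrary mixed state, about $\sqrt t$ particles that can be measured as though they were copies of a pure state. For unentangled measurements we prove that the information per bit is $O(t/d+\log d)$, so this gain requires entanglement. We also determine the total communication needed with quantum messages, when in addition $t\le 2^d$.

## 1 Introduction

Learning a $d$-dimensional mixed state $\rho$ to trace norm error $\epsilon$ takes $\Theta(d^2/\epsilon^2)$ copies with fully entangled measurements [HHJ+17, OW16], and $\Theta(d^3/\epsilon^2)$ copies with single-copy measurements [CHL+23]. Chen, Li and Liu [CLL24] connected these rates. They proved that for small $\epsilon$, measurements on $t\le d^2$ copies at a time need $\widetilde\Theta(d^3/(\sqrt t\epsilon^2))$ copies. Later work removed both the logarithms and the relation between $t$ and $\epsilon$ [PSW25, KLMR26, NZ26].

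The copy complexity therefore cannot be improved, but it is not the only cost. Each measurement in [CLL24] returns a Young diagram and a $d\times d$ unitary, and this outcome must be read out and sent to whoever computes the estimate. One might hope that the advantage of entanglement could be packed into a short message. After all, the swap test extracts its advantage through a single bit. Bounds for tomography with few outcomes are known when $t=1$ [LN22, ADLY25], but they say nothing about joint measurements. We ask:

> *How many bits must a $t$-entangled measurement report for its entanglement to be useful?*

**Our results.** There are $m$ nodes. Each holds $\rho^{\otimes t}$ and may write $b$ bits, so the number of copies is $mt$. Logarithms are in base 2 unless written $\ln$. Put
$$\mu=t/d,\qquad L=\log(1+d/\sqrt t),\qquad \Gamma=\min\{\Gamma_1,\Gamma_2,\Gamma_3\},$$
$$\Gamma_1=b\mu+\frac{b^2}{\log^2(2+b/\mu)},\qquad \Gamma_2=\frac{b\sqrt t}{L},\qquad \Gamma_3=t\min\{\sqrt t,d\}.$$
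Throughout, $d\ge2$, and $C$ and $\epsilon_0$ are absolute constants. To *learn* $\rho$ means to output $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\epsilon$ with probability at least $2/3$.

**Theorem 1.1 (upper bound).** *Let $\epsilon<1$, $b\ge C\log(dt)$ and $t\le d^2/(\epsilon^2\log(d/\epsilon))$. Then $O(d^3/(\epsilon^2\Gamma))$ nodes, each speaking once and using public randomness, can learn every state. If $t\le d^2$ and also $b\ge Ct/d$, the protocol is nonadaptive, and the condition relating $t$ to $\epsilon$ is unnecessary.*

**Theorem 1.2 (lower bound).** *For all $t,b\ge1$ and $\epsilon\le\epsilon_0$, learning every state requires $\Omega(d^3/(\epsilon^2\Gamma))$ nodes. This holds even if the nodes interact in any number of rounds and keep their quantum systems between rounds.*

For $t\le d^2$, under the hypotheses of both theorems, there are four regimes.

| Bits per node | Number of nodes, up to constants |
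|---|---|
| $b\le t/d$ | $d^4/(bt\epsilon^2)$ |
| $t/d\le b\le\sqrt tL$ | $d^3\log^2(1+bd/t)/(b^2\epsilon^2)$ |
| $\sqrt tL\le b\le tL$ | $d^3L/(b\sqrt t\epsilon^2)$ |
| $b\ge tL$ | $d^3/(t^{3/2}\epsilon^2)$ |

The last row is the rate of [CLL24], and it is attainable only when $b=\Omega(tL)$. For $t\le d^{2-\Omega(1)}$ this is $\Omega(t\log d)$, so a node must report a constant number of bits for every qubit it measures.

In the second row, doubling the message length divides the number of nodes by nearly four. For example, let $t=d$ and $b=\sqrt d\log d$. Then $\Theta(d^2/\epsilon^2)$ nodes are necessary and sufficient. If each node measured only the $\sqrt d$ copies whose full readout fits in its message, $\Omega(d^{9/4}/\epsilon^2)$ nodes would be needed.

Our last theorem compares this model with a weaker one and a stronger one.

**Theorem 1.3.** *Let $\epsilon\le\epsilon_0$.*

1. *If the nodes measure their copies one at a time, possibly adaptively, then $m=\Omega\big(d^3/(\epsilon^2\,b\,(t/d+\log d))\big)$.*
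2. *Let $t\le\min\{2^d,\ d^2/(\epsilon^2\log(d/\epsilon))\}$. The least total communication $mb$ that suffices for learning is*
$$\Theta\Big(\frac{d^3}{\sqrt t\,\epsilon^2}\log\big(1+\tfrac d{\sqrt t}\big)\Big)\ \text{bits}.$$
*If instead each node sends one quantum message to a referee, it is*
$$\Theta\Big(\frac{d^2}{\epsilon^2}\log\big(1+\tfrac{d^2}t\big)\Big)\ \text{qubits}.$$

In the example above, unentangled measurements need $\Omega(d^{5/2}/(\epsilon^2\log^2d))$ nodes. Part 2 says that a qubit of communication is worth $\Theta(\max\{1,d/\sqrt t\})$ bits.

**Our techniques.** In [CLL24], the information in a measurement outcome is governed by the Frobenius norm of a matrix $G_1$, the sum of the outcome's single-copy marginals. We study the whole spectrum of this matrix. A short message limits its relative entropy, and Schur–Weyl duality limits its largest eigenvalue. Together with its fixed trace, these constraints produce all four regimes.

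For the upper bound we need measurements whose matrix $G_1$ has a few large eigenvalues. We start from the random purification channel [TWZ25, PSTW25] and add a postselection on the purifying registers. This step discards most of the particles. The survivors behave like copies of a low-rank state, and after reweighting they give an exactly unbiased estimate of $\rho$.

### 1.1 Related work

For unrestricted outcomes, the best upper bounds are due to Pelecanos, Spilecki and Wright [PSW25], and to the same authors with Tang [PSTW25]. Keskin, Luo, Majid and Radzihovsky [KLMR26] proved the matching lower bound, and Nayak and Zhou [NZ26] settled the dependence on rank. For general states, these results are the case $b=\infty$ of our problem. The purification step in Section 4 and the estimator in Lemma 4.2 come from [TWZ25, PSTW25].

For $t=1$, Lowe and Nayak [LN22] and Acharya, Dharmavarapu, Liu and Yu [ADLY25] studied tomography with a bounded number of outcomes. Distributed state certification with one copy per node is treated in [DSW26, CDSW26]. The classical analogue of our question, with several samples per node, was studied by Acharya, Canonne, Liu, Sun and Tyagi [ACLST21].

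Our lower bound follows the Fisher information approach to communication constraints [HÖW18, BHÖ20]. It also uses the orthogonality of scores for separable measurements, due to Gill and Massar [GM00]. Fisher information underlies the lower bound of [NZ26] as well.

### 1.2 Discussion and open problems

**Very short messages.** We do not claim tightness when $b<C\log(dt)$. Already for $t=1$, the rate in that range depends exponentially on $b$ [ADLY25].

**Low rank.** Our bounds are for general states. Under a rank promise, interaction can first locate the support, and we do not know the resulting tradeoff.

**Efficiency.** Our finite measurements come from Carathéodory's theorem, and we make no claim about their circuit size.

## 2 Technical overview

### 2.1 Basic setup

The nodes share classical randomness and a blackboard, but no entanglement. At each step, the randomness and the blackboard determine which node speaks next. That node applies a two-outcome instrument to its own system, which may include ancillas, and writes the outcome. No node writes more than $b$ bits in any run. The estimate is a function of the blackboard and the randomness.

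We write $\|\cdot\|$ for the operator norm, and $\lesssim$ for inequality up to an absolute constant. For an operator $A$ on one copy, let $J(A)=\sum_aA^{(a)}$ be its sum over all copies. For a state $\omega$ on several copies, let $G(\omega)$ be the sum of its single-copy marginals. Thus $\operatorname{tr}(G(\omega)A)=\operatorname{tr}(\omega J(A))$. This is the matrix $G_1$ of [CLL24].

### 2.2 Where the regimes come from

The following picture is only motivation. Near $\rho=I/d$, an outcome with normalized POVM element $\omega$ carries information $\|G(\omega)-\mu I\|_F^2$. A deviation $h\le\mu$ in one eigenvalue of $G(\omega)$ costs about $h^2/\mu$ bits, which explains the term $b\mu$. A deviation $h\gg\mu$ costs only about $h\log(h/\mu)$ bits. It is then best to spend the whole message on a single eigenvalue, which gives the quadratic regime.

For $t\le d^2$, the eigenvalues of $G(\omega)$ are typically $O(\sqrt t)$. Once one eigenvalue reaches this ceiling, further bits must buy further eigenvalues, and the growth becomes linear again. Since $\operatorname{tr}G(\omega)=t$, the growth stops after about $\sqrt t$ of them.

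## 3 Representation theory basics

Schur–Weyl duality gives $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda \mathrm{Sp}_\lambda\otimes V_\lambda^d$, where $\lambda\vdash n$ has $\ell(\lambda)\le d$ rows. The operators $\rho^{\otimes n}$ and $J(A)$ preserve each block and act only on its factor $V^d_\lambda$. Measuring the block projectors $\Pi_\lambda$ is called *weak Schur sampling*.

**Fact 3.1** (see [GW09, OW16]).

1. *On block $\lambda$, we have $J(vv^\dagger)\preceq\lambda_1I$ for every unit vector $v$.*
2. *Draw $n$ independent letters from the spectrum of $\rho$. Under weak Schur sampling of $\rho^{\otimes n}$, the row length $\lambda_1$ is distributed as the length of their longest weakly increasing subsequence. The number of rows $\ell(\lambda)$ is distributed as the length of their longest strictly decreasing subsequence.*
3. *As a representation of $U(D)\times U(\ell)$,*
$$\mathrm{Sym}^n(\mathbb C^D\otimes\mathbb C^\ell)\cong\bigoplus_{\lambda\vdash n,\ \ell(\lambda)\le\min(D,\ell)}V_\lambda^D\otimes V_\lambda^\ell.$$

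**Lemma 3.2.** *Weak Schur sampling of $\rho^{\otimes n}$ satisfies $\mathbb E\,\ell(\lambda)^2\lesssim n$. If $n=t$, $\rho\preceq2I/d$ and $\kappa=\sqrt t+\mu$, then $\Pr[\lambda_1\ge u]\le2^{-u}$ for all $u\ge60\kappa$. In particular $\mathbb E\lambda_1^2\lesssim\kappa^2$.*

*Proof.* For an integer $u$, a union bound over subsequences gives $\Pr[\ell(\lambda)\ge u]\le\binom nu/u!\le(e^2n/u^2)^u$. Likewise,
$$\Pr[\lambda_1\ge u]\le\binom tu\binom{d+u-1}u\Big(\frac2d\Big)^u\le\Big(2e^2\Big(\frac t{u^2}+\frac\mu u\Big)\Big)^u.$$
The last base is below $1/2$ when $u\ge60\kappa$. Summing the tails gives the moment bounds. ∎

We also need Hayashi's measurement on the symmetric subspace [Hay98], with the unbiased estimator of [GPS24].

**Lemma 3.3.** *Let $r\le D$ and $q\ge1$. There is a POVM on $\mathrm{Sym}^q(\mathbb C^D\otimes\mathbb C^r)$ with at most $\binom{Dr+q+1}{q+2}^2$ outcomes, each labelled by a Hermitian $D\times D$ matrix $Y$ with $\|Y\|_F\le Dr+q$, such that on every state*
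$$\mathbb EY=q\sigma,\qquad \mathbb E\|Y\|_F^2\le2rD^2+4qD+q(q-1)w.$$
*Here $\sigma$ is the state's marginal on one factor $\mathbb C^D$, and $w$ is the expectation of the swap of two such factors ($w=0$ if $q=1$).*

*Proof.* Put $N=Dr$. By Carathéodory's theorem, some distribution on at most $\binom{N+q+1}{q+2}^2$ unit vectors $u\in\mathbb C^N$ has the same mean of $(uu^\dagger)^{\otimes(q+2)}$ as Haar measure. Use the POVM with density $\binom{N+q-1}q(uu^\dagger)^{\otimes q}$ with respect to this distribution.

Let $\tau$ and $\tau_2$ be the one- and two-particle marginals, and let $S$ be the swap on $\mathbb C^N\otimes\mathbb C^N$. Expanding the symmetric projectors on $q+1$ and $q+2$ particles gives, for the observed $u$,
$$\mathbb E\,uu^\dagger=\frac{I+q\tau}{N+q},\qquad 
\mathbb E(uu^\dagger)^{\otimes2}=\frac{(I+S)(I+q\,\tau\otimes I+q\,I\otimes\tau)+q(q-1)\tau_2}{(N+q)(N+q+1)}.$$
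Let $\xi=\operatorname{tr}_{\mathbb C^r}uu^\dagger$ and $Y=(N+q)\xi-rI$. Then $\mathbb EY=q\sigma$, and
$$\|Y\|_F^2=(N+q)^2\operatorname{tr}\xi^2-2r(N+q)+rN\le(N+q)^2\operatorname{tr}\xi^2.$$
To compute $\mathbb E\operatorname{tr}\xi^2$, trace the second moment against the swap of the two factors $\mathbb C^D$. The numerator becomes $rD(r+D)+2q(r+D)+q(q-1)w$. Now use $r\le D$. ∎

## 4 Learning from short messages

### 4.1 Distilling a low-rank state

The following procedure takes $n$ copies of a state $\rho$ on $\mathbb C^D$. Its parameters are integers $1\le r\le s\le D$, and we put $k=rs$.

> **Algorithm 1.**
> 1. Perform weak Schur sampling to obtain $\lambda$. Set $\ell=\max\{\ell(\lambda),s\}$.
> 2. Replace the factor $\mathrm{Sp}_\lambda$ by the maximally mixed state on $V_\lambda^\ell$. By Fact 3.1(3), this gives a state $\Omega$ on $\mathrm{Sym}^n(\mathbb C^D\otimes\mathbb C^\ell)$.
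> 3. Fix a rank-$r$ projector $Q$ on $\mathbb C^\ell$, and measure each particle with $\{I\otimes Q,\ I\otimes(I-Q)\}$. Call the particles with the first outcome *survivors*, and let $j$ be their number. If $j=0$, output $X=0$.
> 4. Keep $q=\min\{j,k\}$ survivors and measure them as in Lemma 3.3 to obtain $Y$. Output $X=\frac\ell r\cdot\frac jq\,Y$.

Step 4 is valid because, conditioned on the set of survivors, their state is supported on $\mathrm{Sym}^j(\mathbb C^D\otimes\mathbb C^r)$.

**Lemma 4.1.** *The output of Algorithm 1 can be described with $O(rs\log(1+D/s)+\log(n+1))$ bits. For every $\rho$,*
$$\mathbb EX=n\rho,\qquad\mathbb E\|X-n\rho\|_F^2\lesssim\frac{D^2}r\Big(s^2+\frac{n^2}{s^2}\Big).$$

*Proof.* The output is determined by $\ell\le D$, by $j\le n$, and by the outcome of Step 4. That outcome takes at most $1+2(k+2)\log(e(1+D/s))$ bits. Since $\log D\le s\log(1+D/s)$, the length bound follows.

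*Mean.* Step 2 preserves the expectation of every polynomial in the operators $J(A)$, when $J(A)$ is identified with $J(A\otimes I)$. Moreover, $\Omega$ is invariant under $U(\ell)$. Let $\sigma$ and $w$ be the quantities of Lemma 3.3 for the state of the survivors. Then
$$\mathbb E[j\operatorname{tr}(A\sigma)\mid\lambda]=\operatorname{tr}(\Omega J(A\otimes Q))=\frac r\ell\operatorname{tr}(\Omega J(A\otimes I)).$$
Multiplying by $\ell/r$ and averaging over $\lambda$ gives $\mathbb E\operatorname{tr}(AX)=n\operatorname{tr}(A\rho)$.

*Pairs of survivors.* Let $\eta$ be the marginal of $\Omega$ on two factors $\mathbb C^\ell$. By invariance, $\eta$ is a mixture of the normalized symmetric and antisymmetric projectors, with some weights $p_+$ and $p_-$. These two states give $Q\otimes Q$ the expectations $\frac{r(r\pm1)}{\ell(\ell\pm1)}$. Both lie within $r/\ell^2$ of $r^2/\ell^2$. (If $\ell=1$, then $p_-=0$.)

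On a symmetric state, swapping two factors $\mathbb C^D$ has the same effect as swapping the corresponding factors $\mathbb C^\ell$. Therefore
$$\mathbb E[j(j-1)\mid\lambda]\le\frac{2r^2n^2}{\ell^2},\qquad
\frac{\ell^2}{r^2}\mathbb E[j(j-1)w\mid\lambda]\le n(n-1)\Big(p_+-p_-+\frac1r\Big).\tag{1}$$
For $n\le1$ these inequalities are trivial.

The sum of the swaps of the factors $\mathbb C^D$ over all ordered pairs equals $\sum_{i,i'}J(e_{ii'})J(e_{i'i})-nD$, where the $e_{ii'}$ are matrix units. Step 2 preserves its expectation. Hence
$$n(n-1)\,\mathbb E[p_+-p_-]=n(n-1)\operatorname{tr}\rho^2.\tag{2}$$

*Variance.* Since $|w|\le1$ and $q\le j$, we have $\frac{j^2}{q^2}q(q-1)w\le j(j-1)w+j^2/q$. Also $q\le k\le rD$. Conditioned on Steps 1–3, Lemma 3.3 therefore gives
$$\mathbb E\Big\|\frac jqY\Big\|_F^2\le j(j-1)w+7rD^2\frac{j^2}{q^2}\le j(j-1)w+7rD^2\Big(1+\frac{j^2}{k^2}\Big).$$
By (1) and $\mathbb E[j\mid\lambda]=rn/\ell$, we have $\mathbb E[j^2\mid\lambda]\le1+3r^2n^2/\ell^2$. Combining this with (1) and (2),
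$$\mathbb E\|X\|_F^2\le n^2\operatorname{tr}\rho^2+\frac{n^2}r+\frac{7D^2}r\Big(2\,\mathbb E\ell^2+\frac{3n^2}{s^2}\Big).$$
Subtract $\|n\rho\|_F^2$. The lemma follows from $s\le D$ and from $\mathbb E\ell^2\lesssim s^2+n\lesssim s^2+n^2/s^2$, where we used Lemma 3.2. ∎

Without postselection we recover the estimator of [PSTW25].

**Lemma 4.2.** *There is a measurement of $\rho^{\otimes n}$ whose output satisfies $\mathbb EX=n\rho$, $\|X\|_F\le D^2+n$ and $\mathbb E\|X-n\rho\|_F^2\le2D^3+4nD$.*

*Proof.* If $n=0$, output $0$. Otherwise run Steps 1 and 2 with $\ell=D$, and apply Lemma 3.3 to all $n$ particles with $r=D$. The variance bound follows from (2). ∎

### 4.2 Restricting to a random subspace

When messages are short, we first reduce the dimension. Use public randomness to choose a Haar random projector $P$ of rank $D$, together with a basis of its range. Measure each of the $t$ copies with $\{P,I-P\}$.

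Write $p=\operatorname{tr}(P\rho)$. The measurement leaves $n\sim\mathrm{Bin}(t,p)$ copies of $P\rho P/p$. Applying Lemma 4.1 or Lemma 4.2 to them gives a matrix $X$ with $\mathbb E[X\mid P]=tP\rho P$. Since $\mathbb Ep^2\le\frac{D(D+1)}{d(d+1)}$,
$$\mathbb En=\mu D,\qquad\mathbb En^2\le\mu D+2(\mu D)^2.\tag{3}$$

By Schur's lemma, the map $A\mapsto\mathbb E[PAP]$ acts on traceless matrices as a scalar $\alpha$. It multiplies $I$ by $D/d$, and its trace as a linear map is $D^2$. So for traceless Hermitian $\Delta$,
$$\mathbb E[P\Delta P]=\alpha\Delta,\qquad\mathbb E\|P\Delta P\|_F^2=\alpha\|\Delta\|_F^2,\qquad\alpha=\frac{D^2-D/d}{d^2-1}\ge\frac{D^2}{2d^2}.\tag{4}$$

**Lemma 4.3.** *Let $1\le D\le\min\{d,\mu\}$. Let $\sigma$ be a publicly known state, and put $\Delta=\rho-\sigma$. With $O(D^2+\log t)$ bits, a node can send an unbiased estimate $\hat\Delta$ of $\Delta$ such that*
$$\mathbb E\|\hat\Delta\|_F^2\lesssim\frac{d^2}{\mu D^2}+\frac{d^2}{D^2}\|\Delta\|_F^2.$$

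*Proof.* Use Lemma 4.2 inside the range of $P$, and let $R=X-tP\sigma P$. Then $\mathbb ER=\alpha t\Delta$ and $\|R\|_F\le D^2+2t$. The fluctuation of $n$ given $P$ contributes at most $\mu D$ to the variance. Hence
$$\mathbb E\|R\|_F^2\le2D^3+4\mu D^2+\mu D+t^2\alpha\|\Delta\|_F^2\le7\mu D^2+t^2\alpha\|\Delta\|_F^2.$$

We apply standard randomized rounding. Let $2^i$ be the least power of two that is at least $\max\{1,\|R\|_F\}$. Round each of the $D^2$ real orthonormal coordinates of $R$, without bias, to an adjacent multiple of $2^i/D$.

The result $\tilde R$ is $2^i/D$ times an integer vector of Euclidean norm at most $2D$. There are $2^{O(D^2)}$ such vectors, and $\|\tilde R\|_F\le4\max\{1,\|R\|_F\}$. The node sends $i$ and this vector, and we take $\hat\Delta=\tilde R/(\alpha t)$. The bound follows from (4). ∎

### 4.3 Full algorithm

*Proof of Theorem 1.1.* Multiplying $b$ by $C\ge1$ multiplies $\Gamma$ by at most $C^2$. So it suffices to assume $b\ge\log(dt)$ and to use $O(b)$ bits per node. By Markov's inequality and $\|\cdot\|_1\le\sqrt d\|\cdot\|_F$, it also suffices to reach mean squared Frobenius error $\epsilon^2/(3d)$.

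In the first two cases, each node sends an unbiased estimate of $\rho$ with variance $O(d^2/\Gamma)$. We average these estimates and project onto the set of states.

**Case 1: $t\le d^2$ and $b\ge\sqrt tL$.** Run Algorithm 1 with
$$D=d,\qquad s=\lceil\sqrt t\rceil,\qquad r=\min\{s,\lceil b/(\sqrt tL)\rceil\}.$$
By Lemma 4.1, the message has $O(b)$ bits, and $X/t$ has variance $O(d^2/(rt))$. Finally, $rt\ge\min\{\Gamma_2,\Gamma_3\}$.

**Case 2: $t\le d^2$ and $\mu\le b<\sqrt tL$.** Let $x=b/\log(1+b/\mu)$. Then:

- $\mu\le x\le b$, because $1\le\log(1+y)\le y$ for $y\ge1$.
- $x\ge1/2$, because $\log(1+b/\mu)\le\log(1+b)+\log d\le2b$.
- $x\le\sqrt t$. This is clear if $b\le\sqrt t$, and otherwise $\log(1+b/\mu)\ge L$.

Set $r=1$, $s=\lceil x\rceil$ and $D=\lceil x^2/\mu\rceil$. These satisfy $s\le D\le d$, $s\le 2x$ and $x^2\le\mu D\le3x^2$. Run Algorithm 1 inside a random subspace of dimension $D$. The message has $O(x\log(1+3x/\mu)+\log t)=O(b)$ bits.

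By (3), $\mathbb En^2\lesssim x^4$. Lemma 4.1 then gives $\mathbb E\|X\|_F^2\lesssim x^4+D^2x^2\lesssim D^2x^2$. Let $X^\circ$ be the traceless part of $X$ as a $d\times d$ matrix. By (4), the estimate $I/d+X^\circ/(\alpha t)$ is unbiased, and its variance is at most a constant times
$$\frac{D^2x^2}{\alpha^2t^2}\lesssim\frac{d^2x^2}{(\mu D)^2}\le\frac{d^2}{x^2}.$$
Since $\log^2(1+y)\lesssim y$, we have $b\mu\lesssim x^2$. Hence $\Gamma_1\lesssim x^2$.

**Case 3: $t>d^2$ or $b<\mu$.** Here $\Gamma\le\min\{2b\mu,td\}$. Indeed, if $t>d^2$ then $L\ge d/\sqrt t$, so $\Gamma_2\le b\mu$. If $b<\mu$ then $\Gamma_1\le2b\mu$.

Take $D=\min\{d,\lfloor\sqrt b\rfloor\}$, so that $D\le\mu$ and $\mu D^2\gtrsim\Gamma$. Write the bound of Lemma 4.3 as $V+\mu V\|\Delta\|_F^2$, where $V=\Theta(d^2/(\mu D^2))$.

Start from $\sigma_0=I/d$. In round $i$, average the estimates of $\rho-\sigma_i$ from $\lceil2^{i+1}V+2\mu V\rceil$ new nodes. Add this average to $\sigma_i$, and project onto the set of states to obtain $\sigma_{i+1}$. By induction, $\mathbb E\|\rho-\sigma_i\|_F^2\le2^{-i}$.

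After $\lceil\log(3d/\epsilon^2)\rceil$ rounds, we have used $O(Vd/\epsilon^2+\mu V\log(d/\epsilon))$ nodes. The hypothesis on $t$ makes the first term dominant. This is the only case that uses adaptivity or that hypothesis. ∎

## 5 Lower bound machinery

Call $\rho$ *balanced* if $I/(2d)\preceq\rho\preceq2I/d$. Define
$$\psi(u)=\frac u{\ln(1+u/(2\mu))},\qquad\psi(0)=2\mu.$$
The function $\psi$ increases, $\psi(u)/u$ decreases, and $\psi(u)\le u+2\mu$. We also use the scalar inequality
$$\phi(x):=(1+x)\ln(1+x)-x\ \ge\ \tfrac12|x|\ln(1+|x|)\qquad(x\ge-1).\tag{5}$$
For $x\ge0$, this is the bound $\ln(1+x)\ge2x/(2+x)$. For $x<0$, it follows from $\phi(x)\ge x^2/2$.

**Lemma 5.1.** *Let $\rho$ be balanced, and let $\omega\preceq e^\beta\rho^{\otimes t}$ be a state. Then $H=G(\omega)-t\rho$ satisfies*
$$\|H\|_F^2\le2\beta\,\psi(\|H\|)\qquad\text{and}\qquad\|H\|_F^2\lesssim\beta\mu+\frac{\beta^2}{\log^2(2+\beta/\mu)}.$$

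*Proof.* Let $H$ have eigenvalues $h_i$ and eigenvectors $v_i$, and put $\mu_i=t\,v_i^\dagger\rho v_i\le2\mu$. Measure every copy in the basis $(v_i)$. The outcome distribution of $\omega$ has relative entropy at most $\beta$ from that of $\rho^{\otimes t}$.

Relative entropy from a product distribution is superadditive over coordinates, and it is convex. The average marginal of the outcome of $\omega$ is $((\mu_i+h_i)/t)_i$. Since $\sum_ih_i=0$, we obtain $\sum_i\mu_i\phi(h_i/\mu_i)\le\beta$. By (5),
$$\sum_i|h_i|\ln\Big(1+\frac{|h_i|}{2\mu}\Big)\le2\beta.\tag{6}$$
The summands equal $h_i^2/\psi(|h_i|)$, which proves the first claim.

For the second claim, let $x=\|H\|/(2\mu)$ and $y=\beta/\mu$. By (6), $x\ln(1+x)\le y$.

- If $x\le1+\sqrt y$, then $x/\ln(1+x)\le2+\sqrt y$.
- Otherwise, $x/\ln(1+x)\le y/\ln^2(1+x)\le4y/\ln^2(2+y)$.

In both cases $\psi(\|H\|)\lesssim\mu(1+y/\log^2(2+y))$. Substitute this into the first claim. ∎

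We next average over the outcomes of a measurement.

**Lemma 5.2.** *Let $\rho$ be balanced and $b\ge1$. Let $(\omega,\beta)$ be random, with*
$$\mathbb E\omega=\rho^{\otimes t},\qquad\omega\preceq e^\beta\rho^{\otimes t},\qquad\mathbb Ee^\beta\le2^b.$$
*Put $H=G(\omega)-t\rho$.*

1. *If $s\ge\mu$ and $\mathbb E\|G(\omega)\|^2\lesssim s^2$, then $\mathbb E\|H\|_F^2\lesssim b\,\psi(s)$.*
2. *In all cases, $\mathbb E\|H\|_F^2\lesssim\Gamma$.*

*Proof.* We have $\beta\ge0$ and $\Pr[\beta>b+u]\le e^{-u}$, so $\mathbb E\beta^2\lesssim b^2$. Also $\|H\|\le\max\{\|G(\omega)\|,2\mu\}$, and $\psi(u)\le\psi(s)(1+u/s)$. Part 1 now follows from Lemma 5.1 and Cauchy–Schwarz.

For part 2, we compare with each of $\Gamma_1,\Gamma_2,\Gamma_3$.

The second bound in Lemma 5.1 increases with $\beta$, while its ratio to $\beta^2$ decreases. It is therefore at most $\Gamma_1(1+\beta^2/b^2)$, whose mean is $O(\Gamma_1)$.

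By Fact 3.1(1), $\|G(\omega)\|\le\sum_\lambda\lambda_1\operatorname{tr}(\Pi_\lambda\omega)$. Jensen's inequality, the identity $\mathbb E\omega=\rho^{\otimes t}$ and Lemma 3.2 give $\mathbb E\|G(\omega)\|^2\lesssim\kappa^2$. So part 1 applies with $s=\kappa$. It gives $O(\Gamma_2)$, because
$$\psi(\kappa)=\frac{\sqrt t+\mu}{\ln\big(\frac32+\frac d{2\sqrt t}\big)}\lesssim\frac{\sqrt t}L.$$
For $t\le d^2$, this follows by comparing numerators and denominators. For $t>d^2$, both sides are of order $\mu$.

Finally, $\|H\|_F^2\le\|H\|_1\|H\|\le2t\|H\|$, whose mean is $O(t^{3/2})$ when $t\le d^2$. For any $t$ and any Hermitian $A$, Jensen's inequality bounds $\mathbb E(\operatorname{tr}HA)^2$ by the variance of $J(A)$ in $\rho^{\otimes t}$. That variance is at most $t\operatorname{tr}(\rho A^2)$. Summing over an orthonormal Hermitian basis gives $\mathbb E\|H\|_F^2\le td$. Together these two bounds give $O(\Gamma_3)$. ∎

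## 6 Proof of lower bound

Fix the public randomness, and let $p_\rho(z)$ be the probability of transcript $z$. The trace of the Fisher information is
$$\mathcal I(\rho)=\sum_E\mathbb E_z\big(\partial_E\ln p_\rho(z)\big)^2,$$
where $E$ ranges over an orthonormal basis of traceless Hermitian matrices. We write $\tilde E=\rho^{-1/2}E\rho^{-1/2}$.

### 6.1 Information in a transcript

**Lemma 6.1.** *For every protocol and every balanced $\rho$, we have $\mathcal I(\rho)\lesssim md^2\Gamma$.*

*Proof.* A transcript determines the sequence of operations applied by each node. Hence there are operators $0\preceq M_{i,z}\preceq I$ such that $\sum_z\bigotimes_iM_{i,z}=I$ and
$$p_\rho(z)=\prod_{i=1}^mp_i(z),\qquad p_i(z)=\operatorname{tr}(M_{i,z}\rho^{\otimes t}).$$
Transcripts with some $M_{i,z}=0$ never occur. For the others, define
$$\omega_i=\frac{\sqrt\rho^{\,\otimes t}M_{i,z}\sqrt\rho^{\,\otimes t}}{p_i(z)},\qquad\beta_i=\ln\frac1{p_i(z)},\qquad H_i=G(\omega_i)-t\rho.$$
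Then $\omega_i\preceq e^{\beta_i}\rho^{\otimes t}$ and $\mathbb E_z\bigotimes_i\omega_i=\rho^{\otimes tm}$. Taking marginals gives $\mathbb E\omega_i=\rho^{\otimes t}$, and $\mathbb E\operatorname{tr}(H_iH_{i'})=0$ for $i\ne i'$.

As in [HÖW18], imagine replacing node $i$ by a node that writes fair coin flips. Transcript $z$ then has probability at least $2^{-b}\prod_{i'\ne i}p_{i'}(z)$. Summing over $z$ shows that $\mathbb Ee^{\beta_i}\le2^b$. So Lemma 5.2 applies to each node.

We have $\partial_E\rho^{\otimes t}=\sqrt\rho^{\,\otimes t}J(\tilde E)\sqrt\rho^{\,\otimes t}$ and $\operatorname{tr}(\rho\tilde E)=0$. Thus $\partial_E\ln p_\rho(z)=\sum_i\operatorname{tr}(H_i\tilde E)$. Using $\|\rho^{-1}\|\le2d$,
$$\mathcal I(\rho)\le4d^2\,\mathbb E\Big\|\sum_iH_i\Big\|_F^2=4d^2\sum_i\mathbb E\|H_i\|_F^2\lesssim md^2\Gamma.\tag{7}$$
∎

### 6.2 Completing the lower bound

We use the van Trees inequality [GL95]. Let $\theta\in\mathbb R^N$ have prior density $f^2$, where $f$ is Lipschitz and compactly supported. Suppose that the outcome probabilities are smooth in $\theta$, and let $\mathcal I_\theta$ be the trace of their Fisher information. Then every estimator satisfies
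$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{N^2}{\mathbb E\,\mathcal I_\theta+4\int\|\nabla f\|_2^2}.$$

**Lemma 6.2.** *Consider a class of protocols that is closed under independent repetition. Suppose that every $m$-node protocol in the class satisfies $\mathcal I(\rho)\lesssim md^2\gamma$ at all balanced states. Then for $\epsilon\le\epsilon_0$, learning requires $m\gtrsim d^3/(\epsilon^2\gamma)$.*

*Proof.* Let $K$ be a large constant, and suppose that $\delta=K\epsilon\le1/2$. Consider the balanced states $(I+\delta Z)/d$, where $Z$ is traceless Hermitian and $\|Z\|\le1$.

Let $g$ be the isotropic Gaussian density on traceless Hermitian matrices with coordinate variance $c/d$. For a small enough absolute constant $c$, the standard bound on the norm of a Gaussian matrix gives $\mathbb E_g\|Z\|\le1/2$. Take $f$ proportional to $\sqrt g\,(1-\|Z\|)_+$.

Before normalization, $\int f^2\ge1/4$. Since the operator norm is 1-Lipschitz, we also have $\|\nabla f\|_2\le\sqrt g\,(1+d\|Z\|_F/(2c))$. So the normalized function satisfies $\int\|\nabla f\|_2^2\lesssim d^3$.

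Repeat a successful protocol $O(\log K)$ times, using $m'=O(m\log K)$ nodes in total. Select an estimate that is within $2\epsilon$ of a majority of the estimates. Its error is at most $3\epsilon$ with probability at least $1-1/K$. Move it to the nearest member of our family in trace norm, which at most doubles the error.

The resulting estimate $\hat Z$ always has $\|\hat Z-Z\|\le2$. On success, it has $\|\hat Z-Z\|_1\le6d/K$. Hence $\mathbb E\|\hat Z-Z\|_F^2\le16d/K$.

In the parameter $Z$, the trace of the Fisher information is $(\delta/d)^2\mathcal I(\rho)$. Apply the van Trees inequality for each value of the public randomness. For an absolute constant $C_1$, this gives
$$\frac{16d}K\ge\frac{(d^2-1)^2}{C_1(\delta^2m'\gamma+d^3)}.$$
Choosing $K=64C_1$ yields $\delta^2m'\gamma\ge d^3$. ∎

Theorem 1.2 follows from Lemmas 6.1 and 6.2.

## 7 Unentangled measurements and quantum messages

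### 7.1 Proof of Theorem 1.3(1)

In this model each copy is measured at most once, by a POVM that may depend on all the classical information available to its node. We treat an unmeasured copy as having been measured trivially.

Refine the transcript so that it records every outcome and every private coin. Fix a node. Let $M_a$ be the POVM element observed in its $a$-th measurement, and put $\xi_a=\sqrt\rho M_a\sqrt\rho/\operatorname{tr}(\rho M_a)$. Given the past, $\xi_a$ has mean $\rho$ and satisfies $0\preceq\xi_a\preceq I$. So the conditional mean of $e^{\xi_a}$ is at most $I+(e-1)\rho$.

Lieb's concavity theorem implies $\mathbb E\operatorname{tr}e^{A+\xi}\le\operatorname{tr}e^{A+\ln\mathbb Ee^\xi}$ for fixed Hermitian $A$ [Tro11]. Applying this once for each copy gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum_a\xi_a\Big)\le\operatorname{tr}e^{(e-1)t\rho}\le de^{4\mu}.$$

For this node, the matrix $G(\omega_i)$ of Lemma 6.1 is the conditional mean of $\sum_a\xi_a$ given the original transcript. By Jensen's inequality, $\mathbb Ee^{\|G(\omega_i)\|}\le de^{4\mu}$. Therefore Lemma 5.2(1) applies with $s=\mu+\log d$, and it gives $\mathbb E\|H_i\|_F^2\lesssim b(\mu+\log d)$. Substitute this into (7) and apply Lemma 6.2. ∎

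### 7.2 Proof of Theorem 1.3(2)

**Classical messages.** The lower bound follows from Theorem 1.2 and $\Gamma\le\Gamma_2$. For the upper bound, apply Theorem 1.1 with $b$ a large constant multiple of $tL$ if $t\le d^2$, and of $d^2$ otherwise. The condition $b\ge C\log(dt)$ holds because $tL\ge\log d$ and $t\le2^d$.

**Quantum messages.** In this model the nodes speak once each, in turn. Each node receives classical instructions from the referee, applies a channel to its copies, and sends $b$ qubits. The referee may store the messages and measure them jointly.

For $t>d^2$, the classical protocol already achieves the stated bound. For $t\le d^2$, we use Schur compression [YCE16]. Each node sends $\lambda$ and the register $V_\lambda^d$, from which the referee rebuilds $\rho^{\otimes t}$ exactly. By Fact 3.1(3), the message has dimension at most $\binom{d^2+t-1}t$, so it takes $O(t\log(1+d^2/t))$ qubits. By [OW16], $O(d^2/(t\epsilon^2))$ nodes suffice.

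For the lower bound, consider a message $\tau=\Phi(\rho^{\otimes t})$ with $\rho$ balanced. Define Hermitian operators $\Lambda_E$ on its support by $\partial_E\tau=\frac12(\tau\Lambda_E+\Lambda_E\tau)$. The trace of its quantum Fisher information is
$$\mathcal Q=\sum_E\operatorname{tr}(\tau\Lambda_E^2)=\sum_E\operatorname{tr}(\Lambda_E\partial_E\tau).$$
This quantity cannot increase under channels, and it bounds $\mathcal I$ for every measurement [BC94]. Appending a fresh message increases it by the average of that message's $\mathcal Q$ over the instructions. Indeed, the cross terms vanish because $\operatorname{tr}(\tau\Lambda_E)=0$. By Lemma 6.2, it therefore suffices to prove
$$\mathcal Q\lesssim\frac{bd^3}{\log(1+d^2/t)}.\tag{8}$$

Weak Schur sampling does not disturb $\rho^{\otimes t}$, so we may assume that $\Phi$ begins with it. We may also append a flag bit to the message, marking $\lambda$ as *bad* if $\lambda_1>60\kappa+d$. This can only increase $\mathcal Q$.

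Work in an eigenbasis of $\rho$, and purify each copy as $\sum_i\sqrt{\rho_i}\,e_i\otimes e_i$. Let $\Omega$ be the joint state of the purifying registers $R=R_1\cdots R_t$ and the message $B$. Put $\bar\Omega=\frac1t\sum_a\Omega_{R_aB}$.

*An entropy bound.* The registers $R_a$ are in a product state, so $\sum_aI(R_a:B)\le I(R:B)$. By convexity of quantum relative entropy,
$$\mathrm D(\bar\Omega\,\|\,\rho\otimes\tau)\le I(R:B)/t\lesssim b/t.\tag{9}$$

*An operator bound.* Consider $T=\sum_{i,i'}e_{ii'}\otimes J(e_{ii'})$ on $\overline{\mathbb C^d}\otimes V_\lambda^d$, an operator familiar from port-based teleportation [SSMH17]. The quadratic Casimir of $V_\lambda^d$ is $c_\lambda=\sum_i\lambda_i(\lambda_i+d+1-2i)$. That of the tensor product is $c_\lambda+d-2T$, and its irreducible components have highest weights of the form $\lambda-e_i$. So every eigenvalue of $T$ has the form $\lambda_i+d-i$, and $T\preceq(\lambda_1+d)I$.

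Write $\Omega=\sum_\lambda\Omega^\lambda$ according to the sampled partition, and let $\tau^\lambda$ be the marginal of $\Omega^\lambda$ on $B$. In $\Omega^\lambda$, the register $R$ also lies in block $\lambda$.

Let $\zeta$ be a vector in a spectral decomposition of $\Omega^\lambda$, and let $v=\sum_ie_i\otimes v_i\in\mathbb C^d\otimes B$. The contribution of $\zeta$ to $v^\dagger(\sum_a\Omega_{R_aB})v$ equals $\Psi^\dagger T\Psi$, where $\Psi=\sum_ie_i\otimes(I\otimes v_i^\dagger)\zeta$. Its contribution to $v^\dagger(I\otimes\tau^\lambda)v$ equals $\|\Psi\|^2$. Therefore
$$t\bar\Omega\preceq\sum_\lambda(\lambda_1+d)\,I\otimes\tau^\lambda\preceq2d\sum_\lambda(\lambda_1+d)\,\rho\otimes\tau^\lambda.\tag{10}$$

*Combining the two bounds.* Let $W=\sum_E\tilde E^{\mathsf T}\otimes\Lambda_E$. Then $\operatorname{tr}(W\bar\Omega)=\mathcal Q/t$, while $W$ has mean zero in $\rho\otimes\tau$. The Gram matrix with entries $\operatorname{tr}(\rho\tilde E^{\mathsf T}\tilde E'^{\mathsf T})$ has norm at most $\|\rho^{-1}\|\le2d$. So $W$ has second moment at most $2d\mathcal Q$ in $\rho\otimes\tau$.

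Measure $W$ together with the flag, with which it commutes. Let $p$ and $p_0$ be the outcome distributions for $\bar\Omega$ and $\rho\otimes\tau$. By Cauchy–Schwarz,
$$\mathcal Q\le2dt^2\,\chi^2(p\,\|\,p_0).$$

On good outcomes, (10) and $\kappa\lesssim d+\mu$ give $p\le Kp_0$, for some $K\ge1$ of order $1+d^2/t$. By (5), (9) and data processing, these outcomes contribute $O\big(bK/(t\ln(1+K))\big)$ to $\chi^2$.

On bad outcomes, (10) gives $p\le4d^2p_0$. By Lemma 3.2, these outcomes contribute $O(d^2\,2^{-60\kappa-d})$ to $\chi^2$, and hence $O(1)$ to $\mathcal Q$. Altogether,
$$\mathcal Q\lesssim\frac{bd(t+d^2)}{\log(2+d^2/t)}+1\lesssim\frac{bd^3}{\log(1+d^2/t)}.$$
This proves (8). ∎
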